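\documentclass[12pt]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Prophet inequalities for optimal multiple stopping with waiting times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The holder of $n$ exercise rights in discrete time has to wait $\delta_i$ periods after the $i$-th exercise. The rewards are independent and non-negative, and the waiting times are independent of the rewards. We compare the holder with a prophet who foresees the rewards, but not the waiting times. For i.i.d.\ waiting times the ratio of their values is at most $2$, and this constant is optimal for every $n$. For unequal waiting times no constant suffices. We prove that the worst ratio over deterministic waiting times is asymptotic to $\sqrt{2n}$, where the constant comes from Ulam's problem on longest increasing subsequences. For an arbitrary joint law of the waiting times the ratio is at most $2+1.76\sqrt n$. If the waiting times are deterministic and the rewards start only after a lead time $\delta_1+\dots+\delta_{n-1}$, the worst ratio has exact order $n^{1/4}$.
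\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines how much it can be worth to foresee the rewards in a multiple stopping problem with waiting times. The holder of a swing option, or a seller of $n$ houses who needs time to close each contract, wants to
\[
 \text{maximize }\ \E(X_{\tau_1}+\dots+X_{\tau_n})\quad\text{subject to }\ \tau_i+\delta_i\le\tau_{i+1}\ \text{ for } i<n .
\]
Constant waiting times are treated in \cite{CT08} and \cite{CD08}. Christensen, Irle and J\"urgens \cite{CIJ13} introduced the model in which $\delta_1,\dots,\delta_{n-1}$ may be random and may differ from one exercise to the next, and they developed its reduction to a sequence of ordinary stopping problems. Markov and L\'evy models with random waiting times were then analysed in \cite{CL15} and \cite{LYZ15}.

The reduction computes the value $V$ of a given problem. It does not tell us how far $V$ can fall below the value $M$ of a prophet who knows all rewards in advance. For one right and independent non-negative rewards the answer is the inequality $M\le 2V$ of Krengel, Sucheston and Garling \cite{KS78}. For $n$ rights and $\delta_i\equiv1$ the best constant even tends to $1$, see \cite{Ala14}.

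Longer waiting times have been studied under the heading of reusable resources. With an unlimited number of uses the factor $2$ persists \cite{DSSX21,SIT22}, whereas the known bounds are weaker when a budget is added \cite{BM19,SIT22}. The work closest to ours is that of Cristi and Oren \cite{CO24} on paths in acyclic graphs with independent edge values. It yields the factor $3$ for $n$ rights and a constant waiting time. It also shows that, for general graphs, the worst ratio grows linearly with the number of paths needed to cover the nodes; the states of our problem form $n$ such paths. For a single successful selection with i.i.d.\ delays, the factor $2$ against a benchmark that foresees only the rewards is proved in \cite{MGGP26}.

We consider the discrete time model of \cite{CIJ13} with independent non-negative rewards and waiting times that are independent of them. The prophet learns each waiting time only after the corresponding exercise, as the holder does. Section \ref{sec:model} gives the definitions and a first estimate. In Section \ref{sec:iid} we obtain the optimal inequality $M\le2V$ for i.i.d.\ waiting times and every $n$. This covers the usual constant refraction period and the house-selling problem of \cite{CIJ13}.

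Our main results concern unequal waiting times, where the answer is quite different. In Section \ref{sec:general} we prove
\[
 M\le\bigl(2+1.76\sqrt n\,\bigr)V
\]
for every joint law of the waiting times. Section \ref{sec:det} shows that this order is attained by deterministic waiting times, and that over this class
\[
 \sup\frac MV=(1+o(1))\sqrt{2n}\qquad(n\to\infty).
\]
The idea is to use the holder's value function in place of time as a coordinate. The prophet's advantage is then dominated by the weight of a monotone chain in a planar Poisson process, which leads to Ulam's problem. The matching example has geometrically decreasing waiting times and rewards that are not identically distributed. For random waiting times the leading constant remains undetermined between $\sqrt2$ and $1.76$. We also describe the transition between the two regimes: for independent waiting times whose law changes at most $k-1$ times, the worst ratio has order $\min\{k,\sqrt n\}$.

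In Section \ref{sec:lead} we study a second model, with deterministic waiting times, in which the holder has enough time to bring any right into position before the first reward. There the worst ratio has order $n^{1/4}$.

\section{The model and a first estimate}\label{sec:model}

Time runs through $\N_0$. The rewards $X=(X_t)_{t\ge0}$ are independent, non-negative and integrable, and they vanish after a finite horizon $T$. Discount factors may be included in $X_t$. The waiting times $\delta_1,\dots,\delta_{n-1}$ take values in $\{1,2,\dots\}$. The vector of waiting times is independent of $X$, and its law is arbitrary unless stated otherwise. All laws are known. We write
\[
 \cH_i=\sigma(\delta_1,\dots,\delta_{i-1}),\qquad \Delta_i=\delta_1+\dots+\delta_{i-1},
\]
so that $\Delta_i$ is the earliest possible time of the $i$-th exercise. The proofs of four lemmas are deferred to the appendix.

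\subsection{Strategies of the holder and the prophet}

\begin{definition}
A \emph{prophet's strategy} is a vector of $\N_0$-valued random times $\tau_1,\dots,\tau_n$ such that $\tau_i+\delta_i\le\tau_{i+1}$ for $i<n$ and each $\tau_i$ is $\sigma(X)\vee\cH_i$-measurable. It is a \emph{holder's strategy} if moreover $\{\tau_i=t\}\in\sigma(X_0,\dots,X_t)\vee\cH_i$ for all $i$ and $t$. The suprema of $\E\sum_{i=1}^nX_{\tau_i}$ over these two classes are denoted by $M$ and $V$, respectively.
\end{definition}

When right $i$ is available, the earlier waiting times have ended and are therefore known. Thus the holder's strategies are the discrete time strategies of \cite{CIJ13}. As in that paper, a right may be spent on a zero reward in order to start the next waiting time. Exercising after $T$ amounts to leaving a right unused. Our upper bounds do not depend on $T$, so they extend to an infinite horizon by monotone convergence. If $V=0$, all rewards vanish, and we exclude this case.

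\subsection{Reduction to the surplus}

Put $V_{n+1}=0$, $C_n=0$ and $V_i(t)=0$ for $t>T$. Define recursively
\begin{equation}\label{eq:dp}
\begin{aligned}
 C_i(t)&=\E\bigl(V_{i+1}(t+\delta_i)\,\big|\,\cH_i\bigr)\qquad(i<n),\\
 V_i(t)&=\E\bigl(\max\{X_t+C_i(t),\,V_i(t+1)\}\,\big|\,\cH_i\bigr).
\end{aligned}
\end{equation}
By backward induction $V=V_1(0)$. Both $V_i(t)$ and $C_i(t)$ are bounded functions of $\delta_1,\dots,\delta_{i-1}$, and both are non-increasing in $t$. The value $u(t):=V_n(t)$ of a single right is deterministic, and $u\le V_i$ because $C_i\ge0$.

Let $U_i(t)=\max\{C_i(t),V_i(t+1)\}$, and define the \emph{threshold} $\theta_i(t)=U_i(t)-C_i(t)\ge0$. Since $X_t\ge0$, the recursion can be written as
\begin{equation}\label{eq:increment}
 V_i(t)-U_i(t)=\E\bigl((X_t-\theta_i(t))^+\,\big|\,\cH_i\bigr).
\end{equation}
For fixed $i$ the intervals $J_i(t)=(U_i(t),V_i(t)]$, $t\ge0$, are disjoint. We call
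\[
 Z_i(t)=\bigl(\min\{X_t,u(t+1)\}-\theta_i(t)\bigr)^+
\]
the \emph{surplus}. It is a non-decreasing function of $X_t$ and satisfies
\begin{equation}\label{eq:Z}
 0\le Z_i(t)\le V_i(t),\qquad \E(Z_i(t)\,|\,\cH_i)\le|J_i(t)|.
\end{equation}
Let $S$ be the supremum of $\E\sum_iZ_i(\tau_i)$ over the prophet's strategies. Splitting a reward into a threshold and an excess is a standard device, see \cite{SC84}. The truncation at $u(t+1)$ supplies the first bound in \eqref{eq:Z}, on which the square root law depends.

\begin{lemma}\label{lem:split}
\begin{enumerate}[(i)]
\item Every prophet's strategy satisfies $\E\sum_i\theta_i(\tau_i)\le V$.
\item $M\le2V+S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $r_1=0$ and $r_{i+1}=\tau_i+\delta_i$. Then $U_i(\tau_i)\le V_i(\tau_i)\le V_i(r_i)$. Since $\tau_i$ is $\sigma(X)\vee\cH_i$-measurable and the waiting times are independent of $X$, we have $\E C_i(\tau_i)=\E V_{i+1}(r_{i+1})$ for $i<n$. Hence the bounds $\E\theta_i(\tau_i)\le\E V_i(r_i)-\E C_i(\tau_i)$ sum to $V_1(0)$.

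(ii) The exercise times are distinct, so
\[
 \sum_iX_{\tau_i}\le\sum_i\theta_i(\tau_i)+\sum_iZ_i(\tau_i)+\sum_t(X_t-u(t+1))^+ .
\]
The last sum has expectation $\sum_t(u(t)-u(t+1))=u(0)\le V$.
\end{proof}

\section{The i.i.d.\ case}\label{sec:iid}

For independent waiting times the functions $V_i$, $C_i$ and $\theta_i$ are deterministic. The next lemma says that, in the i.i.d.\ case, a holder with more rights left is less selective. Monotonicity of this kind is known for unit waiting times \cite{MH04} and for call options in L\'evy models \cite{LYZ15}.

\begin{lemma}\label{lem:order}
If the waiting times are i.i.d., then $\theta_1(t)\le\theta_2(t)\le\dots\le\theta_n(t)$ for all $t$.
\end{lemma}

\begin{proof}
See \ref{app:order}.
\end{proof}

\begin{theorem}\label{thm:iid}
If the waiting times are i.i.d., then $M\le2V$. For every $n$ the constant $2$ is optimal, even among constant waiting times.
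\end{theorem}

\begin{proof}
By Lemma \ref{lem:order},
\[
 \sum_iX_{\tau_i}\le\sum_i\theta_i(\tau_i)+\sum_t(X_t-\theta_1(t))^+ .
\]
The first sum on the right has expectation at most $V$ by Lemma \ref{lem:split}(i). By \eqref{eq:increment} the second has expectation $\sum_t|J_1(t)|\le V$.

For optimality take $\delta_i\equiv2$, $T=1$ and $X_0=1$, and let $X_1$ equal $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. Then $V=1$ and $M=2-\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:runs}
If the waiting times are independent and the sequence of their laws consists of at most $k$ constant stretches, then $M\le2kV$.
\end{corollary}

\begin{proof}
Assign right $i<n$ to the stretch of $\delta_i$, and right $n$ to the last stretch. Let $a,\dots,b$ be the rights of one stretch, and let $v(s)$ be the holder's value of these rights alone when only rewards from time $s$ on count. Given $\cH_a$, the times $\tau_a,\dots,\tau_b$ of a prophet form a prophet's strategy for this problem with $s=\Delta_a$. By Theorem \ref{thm:iid} they earn at most $2\E v(\Delta_a)$. The holder can earn $\E v(\Delta_a)$ by spending the first $a-1$ rights as early as possible. Now sum over the stretches.
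\end{proof}

\section{The general case}\label{sec:general}

For arbitrary waiting times the thresholds need not be ordered. We bound the surplus by an exponential moment whose scale is the holder's current value.

\begin{theorem}\label{thm:general}
For every joint law of the waiting times, $M\le(2+1.76\sqrt n)V$.
\end{theorem}

\begin{proof}
Put $D_n=0$ and define recursively
\[
 W_i(t)=\max_{s\ge t}\bigl(Z_i(s)+D_i(s)\bigr),\qquad
 D_i(t)=\E\bigl(W_{i+1}(t+\delta_i)\,\big|\,\sigma(X)\vee\cH_i\bigr)\quad(i<n).
\]
Telescoping as in Lemma \ref{lem:split}(i) gives $S\le\E W_1(0)$. The variable $D_i(t)$ is non-increasing in $t$, and it depends only on $\delta_1,\dots,\delta_{i-1}$ and the rewards strictly after $t$.

Fix $\beta>0$, and put $a=e^\beta-1$ and $\kappa_m=\sqrt{2am}$. Let $\E_X$ denote integration over the rewards with the waiting times held fixed. We claim that
\begin{equation}\label{eq:moment}
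 \E_X\exp\bigl(\beta W_i(t)/V_i(t)\bigr)\le\exp(\kappa_{n-i+1})\qquad\text{for all }i,t.
\end{equation}
If $V_i(t)=0$, then $u(t)=0$, so the rewards from $t$ on vanish and $W_i(t)=0$. In this case the quotient is read as $0$.

We use backward induction on $i$. Fix $\delta_1,\dots,\delta_{i-1}$ and a time $t$ with $v:=V_i(t)>0$, and write $\kappa=\kappa_{n-i}$. We first show that
\begin{equation}\label{eq:Dmoment}
 \E_Xe^{\beta D_i(s)/v}\le e^{\kappa C_i(s)/v}\qquad(s\ge t).
\end{equation}
If $C_i(s)=0$, which includes the case $i=n$, then $D_i(s)=0$. Otherwise $D_i(s)/C_i(s)$ is a convex combination of the quotients $W_{i+1}(s+d)/V_{i+1}(s+d)$, taken at $\delta_i=d$. The weights are $\Prob(\delta_i=d\,|\,\cH_i)V_{i+1}(s+d)/C_i(s)$ and do not depend on $X$. Convexity and the induction hypothesis give $\E_Xe^{\beta D_i(s)/C_i(s)}\le e^\kappa$. As $C_i(s)/v\le1$, Jensen's inequality yields \eqref{eq:Dmoment}.

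By \eqref{eq:Z} we have $Z_i(s)\le v$ for $s\ge t$, and thus $e^{\beta Z_i(s)/v}\le1+aZ_i(s)/v$. Applying this at a maximizing $s$ and using $D_i(s)\le D_i(t)$, we get
\[
 e^{\beta W_i(t)/v}\le e^{\beta D_i(t)/v}+\frac av\sum_{s\ge t}Z_i(s)\,e^{\beta D_i(s)/v}.
\]
Under $\E_X$ the variables $Z_i(s)$ and $D_i(s)$ are independent. The intervals $J_i(s)$, $s\ge t$, are disjoint subsets of $(0,v]$, with left endpoints $U_i(s)\ge C_i(s)$. Therefore \eqref{eq:Z} and \eqref{eq:Dmoment} give
\[
 \E_Xe^{\beta W_i(t)/v}\le e^\kappa+a\sum_{s\ge t}\frac{|J_i(s)|}v\,e^{\kappa U_i(s)/v}
 \le e^\kappa+a\int_0^1e^{\kappa y}\,dy .
\]
With $x=\kappa_{n-i+1}-\kappa$ we have $a=\kappa x+x^2/2$. Both the integral and $\kappa$ times the integral are at most $e^\kappa$. So the right-hand side is at most $e^\kappa(1+x+x^2/2)\le e^{\kappa+x}$, which proves \eqref{eq:moment}.

Jensen's inequality now gives $S\le V\kappa_n/\beta$. For $\beta=1.6$ we have $\sqrt{2a}/\beta<1.76$, and Lemma \ref{lem:split}(ii) completes the proof.
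\end{proof}

\section{The deterministic case}\label{sec:det}

From now on the waiting times are deterministic. Let $R_n$ be the supremum of $M/V$ over all such waiting times, all horizons and all reward laws.

A \emph{chain} is a sequence of points in the plane along which the first coordinate increases and the second decreases. Let $L(\lambda)$ be the largest size of a chain in a homogeneous Poisson process on a rectangle, with $\lambda$ points on average. The solution of Ulam's problem \cite{Ham72,LS77,VK77}, see also \cite{AD95}, states that
\begin{equation}\label{eq:ulam}
 L(\lambda)/\sqrt\lambda\to2\quad\text{in probability and in }L^1\qquad(\lambda\to\infty).
\end{equation}

For upper bounds we scale the rewards so that $V=1$. A \emph{path} is a vector $(t_1,\dots,t_n)\in\N_0^n$ with $t_i+\delta_i\le t_{i+1}$. A \emph{cell} is a pair $(i,t)$ with $\Delta_i\le t\le T$, and it lies on the path if $t_i=t$. To each cell we attach the rectangle
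\[
 Q_i(t)=(i-1,i]\times J_i(t).
\]
These rectangles are disjoint. Along a path we have $V_1(t_1)\le1$ and
\begin{equation}\label{eq:descend}
 V_{i+1}(t_{i+1})\le C_i(t_i)\le U_i(t_i).
\end{equation}
Hence the intervals $J_i(t_i)$ are disjoint subsets of $(0,1]$ in descending order. In particular, points chosen from distinct rectangles of a path form a chain.

The same reward $X_t$ enters several cells. The next lemma shows that this dependence does not help the prophet.

\begin{lemma}\label{lem:decouple}
Give each cell $(i,t)$ the weight $f_{i,t}(X_t)$, where $f_{i,t}$ is non-negative, bounded and non-decreasing. The expected maximal weight of a path does not decrease if the weights are replaced by independent variables with the same marginal laws.
\end{lemma}

\begin{proof}
We make the replacement for one $t$ at a time, and condition on the weights at all other times. A path contains at most one cell with time $t$. So the maximal weight has the form $\max\{c_0,\max_i(c_i+f_{i,t}(X_t))\}$ with constants $c_i$. For each $x$ the events $\{c_i+f_{i,t}(X_t)\le x\}$ are nested. The probability of their intersection is thus the minimum of their probabilities, which is at least the product. Hence the replacement increases the maximum stochastically.
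\end{proof}

\begin{lemma}\label{lem:chain}
Let $\Pi$ be a Poisson process on $(0,n]\times(0,1]$ with intensity $dx\,dv/v$, and give the point $(x,v)$ the weight $v$. The expected supremum $\ell_n$ of the weights of chains in $\Pi$ satisfies $\ell_n\le(1+o(1))\sqrt{2n}$.
\end{lemma}

\begin{proof}
See \ref{app:chain}.
\end{proof}

We can now determine the sharp constant.

\begin{theorem}\label{thm:det}
For deterministic waiting times, $R_n/\sqrt{2n}\to1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
We prove the upper bound here. The lower bound is supplied by the example in Subsection \ref{sub:halving}.

The number $S$ is the expected maximal weight of a path for the weights $Z_i(t)$. By Lemma \ref{lem:decouple} we may take them independent. The maximal weight is a non-decreasing convex function of each weight. For such a function $\varphi$ and a cell with $J_i(t)=(a,b]$ and $b>0$, the bounds \eqref{eq:Z} give
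\[
 \E\varphi(Z_i(t))\le\frac ab\,\varphi(0)+\Bigl(1-\frac ab\Bigr)\varphi(b).
\]
Now $1-a/b$ is exactly the probability that $\Pi$ meets $Q_i(t)$, and these events are independent. We may therefore replace $Z_i(t)$ by $V_i(t)$ times the indicator of this event. Cells with $b=0$ have weight zero throughout.

Given a path, choose a point $(x,v)$ of $\Pi$ in each of its rectangles that contains one. These points form a chain. For the point in $Q_i(t_i)$ we have $V_i(t_i)\le v+|J_i(t_i)|$, and $\sum_i|J_i(t_i)|\le1$ by \eqref{eq:descend}. Thus $S\le1+\ell_n$. Lemmas \ref{lem:split}(ii) and \ref{lem:chain} give $R_n\le3+\ell_n\le(1+o(1))\sqrt{2n}$.
\end{proof}

\subsection{Rewards in windows}

All our remaining examples have the following form. Fix integers $t_0\ge0$ and $w\ge1$, and suppose that $\delta_i\ge w$ for all $i$. The rewards vanish outside the disjoint \emph{windows}
\[
 \{t_0+\Delta_i+s;\ 0\le s<w\},\qquad i=1,\dots,n.
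\]
We identify the time $t_0+\Delta_i+s$ with the \emph{site} in row $i$ and column $s$. The \emph{delay} of the $i$-th exercise is $s_i=\tau_i-t_0-\Delta_i$, and the waiting constraints read
\[
 s_0:=-t_0\le s_1\le\dots\le s_n .
\]
The $i$-th exercise is \emph{punctual} if it lies in the $i$-th window. A strategy \emph{visits} the site $(i,s)$ if $s_{i-1}\le s\le s_i$. The visited sites lie on a lattice path along which both coordinates are non-decreasing.

\begin{lemma}\label{lem:windows}
\begin{enumerate}[(i)]
\item The prophet can collect the rewards of any sequence of sites with increasing rows and non-decreasing columns.
\item For a holder's strategy, the expected reward from punctual exercises is at most the expected sum of the mean rewards of the visited sites.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $s_i$ be the column of the last chosen site in the rows $1,\dots,i$, and $s_i=0$ if there is none. For (ii), note that punctual exercises take place at visited sites. Whether a site is visited is determined by the rewards at earlier times, so it is independent of the reward at that site.
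\end{proof}

\subsection{Example: Halving waiting times}\label{sub:halving}

Fix an integer $\Lambda\ge1$ and let $n$ be large. Let $B$ be the largest integer with $\Lambda B(B+1)/2\le n$, and put
\[
 q=n^2,\qquad w=Bq,\qquad t_0=0,\qquad\delta_i=2^{n-i}w .
\]
Along the diagonal of the array of sites place blocks labelled $B,B-1,\dots,1$, in this order. Block $b$ occupies the next $\Lambda b$ rows and the next $q$ columns. Each of its sites carries the reward $b$ with probability $1/(bq)$ and $0$ otherwise. All other rewards vanish.

We first bound $V$. An exercise of right $i$ that is not punctual can earn something only if $\tau_i\ge\Delta_{i+1}$. Since $\delta_i>\delta_{i+1}+\dots+\delta_{n-1}+w$, the next right then becomes available after the last window. So there is at most one such late reward. If it is taken by a right whose row belongs to block $b$, its size is at most $b$, and no site of the blocks $b-1,\dots,1$ is visited.

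A strategy visits at most $q+n$ sites of each block, and each of them has mean reward $1/q$. Thus the late reward and the mean rewards of the visited sites add up to at most $b+(1+1/n)(B-b+1)$. Without a late reward the sum is at most $(1+1/n)B$. Lemma \ref{lem:windows}(ii) gives
\[
 V\le(1+1/n)(B+1).
\]

Now let $H_b$ be the largest length of a sequence of sites in block $b$ with positive rewards, increasing rows and increasing columns. These sequences can be concatenated, so $M\ge\sum_bb\,\E H_b$ by Lemma \ref{lem:windows}(i). As $b\to\infty$, uniformly in $q\ge b$, the number of positive rewards in block $b$ converges in law to a Poisson variable with mean $\Lambda$. With probability tending to one they lie in distinct rows and columns, and then their relative order is uniformly random. By Fatou's lemma $\E H_b\ge\E L(\Lambda)-o(1)$, so that
\[
 M\ge(1-o(1))\,\frac{B^2}2\,\E L(\Lambda)\qquad(n\to\infty).
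\]
Since $B\sim\sqrt{2n/\Lambda}$, we obtain
\[
 \liminf_{n\to\infty}\frac{R_n}{\sqrt{2n}}\ge\frac{\E L(\Lambda)}{2\sqrt\Lambda}.
\]
By \eqref{eq:ulam} the right-hand side tends to $1$ as $\Lambda\to\infty$. This completes the proof of Theorem \ref{thm:det}.

\subsection{Example: Waiting times with few changes}

We use the following \emph{$(k,m)$-pattern} of rewards, with $w=km\le n$. Divide the first $km$ rows into $k$ groups of $m$ consecutive rows. In the $r$-th row of group $j$, the site in column $jm-r$ carries the reward $1$ with probability $1/m$ and $0$ otherwise. All other rewards vanish.

The prophet can collect one reward from every group that contains one. Within a group the columns decrease as the rows increase, so a strategy visits at most one of its $m$ special sites. By Lemma \ref{lem:windows},
\begin{equation}\label{eq:pattern}
 M\ge(1-e^{-1})k,\qquad\E(\text{holder's punctual reward})\le k/m .
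\end{equation}

\begin{proposition}\label{prop:runs}
Consider independent waiting times whose sequence of laws has at most $k$ constant stretches. The supremum of $M/V$ over this class lies between $\frac15\min\{k,\lfloor\sqrt n\rfloor\}$ and $\min\{2k,\,2+1.76\sqrt n\}$.
\end{proposition}

\begin{proof}
The upper bound follows from Corollary \ref{cor:runs} and Theorem \ref{thm:general}. For the lower bound we may assume $k^2\le n$. Use the $(k,k)$-pattern with $t_0=0$. Put $\delta_i=g_j:=(2k)^{k-j}w$ for $i$ in group $j$, and $\delta_i=g_k$ for $i>k^2$. Since $k(g_{j+1}+\dots+g_k)\le g_j$, all rewards of the groups after $j$ arrive less than $g_j$ periods after the first window of group $j+1$ opens.

Consider a holder's strategy and the first $i$, if any, with $\tau_i\ge\Delta_{i+1}$. Earlier rights earn only punctual rewards. If $i>k^2$, no reward is left, so let $i$ lie in group $j$. The value of $i$ is determined before time $\Delta_{i+1}$. Hence the remaining rewards of group $j$ have conditional expected sum at most $1$. All further delays are at least $g_j$, so rewards of later groups can be reached only by rights of group $j$. These rights are $g_j$ periods apart and collect at most one such reward. With \eqref{eq:pattern} we get $V\le3$, and thus $M/V\ge k/5$.
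\end{proof}

\section{A second model: rewards after a lead time}\label{sec:lead}

In the preceding examples the holder cannot reach the short waiting times before most rewards have passed. One may ask whether the growth of the ratio is due to this alone. We therefore keep the waiting times deterministic and require
\begin{equation}\label{eq:lead}
 X_t=0\qquad\text{for }t<\Delta_n .
\end{equation}
By spending earlier rights during this lead time, the holder can meet the first reward with any right. Let $R_n^{\mathrm{lead}}$ be the supremum of $M/V$ under \eqref{eq:lead}.

The first lemma uses this freedom to bound the number of large surpluses on a path. The second constructs waiting times that limit its benefit.

\begin{lemma}\label{lem:count}
Assume \eqref{eq:lead}, $V=1$ and $n>4$. For an integer $1\le G<2n$, let $N_G$ be the largest number of cells with $Z_i(t)>1/G$ on a path. There is an absolute constant $c$ such that
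\[
 \E N_G\le c\sqrt{Gn},\qquad\text{and}\qquad
 \E N_G\le c\,G\bigl(\sqrt G+\log n\bigr)\quad\text{if }G\le\sqrt n .
\]
\end{lemma}

\begin{proof}
See \ref{app:count}.
\end{proof}

\begin{lemma}\label{lem:rigid}
For $a^2$ rights and any window length $w$ there are waiting times $\delta_i\ge w$ with the following property. For every $t_0$ and every path, at most $4a$ rights are exercised in a window other than their own.
\end{lemma}

\begin{proof}
See \ref{app:rigid}.
\end{proof}

\begin{theorem}\label{thm:lead}
There are absolute constants $c_1,c_2>0$ such that $c_1n^{1/4}\le R_n^{\mathrm{lead}}\le c_2n^{1/4}$ for all $n$.
\end{theorem}

\begin{proof}
For the upper bound we may assume $V=1$ and, by Theorem \ref{thm:general}, $n>4$. Let $G$ run through the powers $2,4,8,\dots$ below $2n$. Every $z\in[0,1]$ satisfies $z\le1/n+\sum_GG^{-1}1_{\{z>1/G\}}$. By Lemma \ref{lem:count},
\[
 S\le1+\sum_G\frac{\E N_G}G
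 \le1+c\sum_{G\le\sqrt n}\bigl(\sqrt G+\log n\bigr)+c\sum_{G>\sqrt n}\sqrt{n/G}=O(n^{1/4}).
\]
Now apply Lemma \ref{lem:split}(ii).

For the lower bound put $m=\lfloor n^{1/4}\rfloor$. For the first $m^4$ rights use the $(m^3,m)$-pattern and the waiting times of Lemma \ref{lem:rigid} with $a=m^2$. Make all remaining waiting times longer than the time span of these $m^4$ windows, so that the remaining rights collect at most one reward in total. Finally put $t_0=\Delta_n$. By \eqref{eq:pattern} and Lemma \ref{lem:rigid}, $M\ge(1-e^{-1})m^3$ and $V\le m^2+4m^2+1$. Hence $M/V\ge m/10$.
\end{proof}

\appendix
\section{Appendix: Remaining proofs}

\subsection{Proof of Lemma \ref{lem:order}}\label{app:order}

Let $\delta$ have the common law of the waiting times, and put $A_i=V_i-V_{i+1}$ for $i\le n$. For $i<n$ we have $C_i(t)-C_{i+1}(t)=\E A_{i+1}(t+\delta)$. We show by backward induction on $t$ that
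\begin{equation}\label{eq:interlace}
 A_i(t+1)\le\E A_{i+1}(t+\delta)\qquad\text{for all }i<n .
\end{equation}
This is equivalent to $V_i(t+1)-C_i(t)\le V_{i+1}(t+1)-C_{i+1}(t)$, and taking positive parts then proves the lemma.

For $t\ge T$ both sides of \eqref{eq:interlace} vanish. Suppose it holds at all times $s\ge t$, where $t\ge1$. Since
\[
 V_i(s)-V_i(s+1)=\E\bigl(X_s+C_i(s)-V_i(s+1)\bigr)^+,
\]
these differences are non-increasing in $i$. In other words, $A_i(s)\ge A_i(s+1)$ for $s\ge t$ and $i<n$. The same is true for $A_n=V_n$. Subtracting the recursions \eqref{eq:dp} for $i$ and $i+1$ gives
\[
 A_i(t)\le\max\{\E A_{i+1}(t+\delta),\,A_i(t+1)\}=\E A_{i+1}(t+\delta)\le\E A_{i+1}(t-1+\delta),
\]
where the last step uses $t-1+\delta\ge t$. This is \eqref{eq:interlace} at time $t-1$.

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

We use a block argument of the kind applied to non-uniform samples in \cite{DZ95}. Fix $r\in(0,1)$ and integers $m,K\ge1$, and put $\mu=\log(1/r)$. Strip $j\ge1$ consists of the points with $r^j<v\le r^{j-1}$. In the coordinates $(x,\log v)$ the process is homogeneous. So the largest size of a chain in one strip above an interval $I$ has the law of $L(\mu|I|)$. In particular, the strips $j>m$ contribute at most $\E L(\mu n)\,r^m/(1-r)$ to $\ell_n$.

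Divide $(0,n]$ into $K$ equal parts. The pieces of a chain in the strips $1,\dots,m$ have disjoint horizontal ranges. Enlarge each range to an interval $I_j$ made of whole parts. Then $\sum_j|I_j|\le n(1+2m/K)$. The number of possible pairs $(j,I_j)$ does not depend on $n$. Hence \eqref{eq:ulam} provides a random variable $\eta_n$ with $\E\eta_n=o(\sqrt n)$ such that every chain has, in these strips, weight at most
\[
 \eta_n+\sum_{j=1}^m2r^{j-1}\sqrt{\mu|I_j|}
 \le\eta_n+2\sqrt{\frac{\mu n(1+2m/K)}{1-r^2}} ,
\]
by the Cauchy--Schwarz inequality. Therefore
\[
 \limsup_{n\to\infty}\frac{\ell_n}{\sqrt n}
 \le2\sqrt{\frac{\mu(1+2m/K)}{1-r^2}}+\frac{2\sqrt\mu\,r^m}{1-r}.
\]
Let $K\to\infty$, then $m\to\infty$, and finally $r\uparrow1$. Since $\mu/(1-r^2)\to1/2$, the bound tends to $\sqrt2$.

\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}

Counting chains of size $k$ gives $\Prob(L(\lambda)\ge k)\le\lambda^k/(k!)^2$, which is at most $4^{-k}$ for $k\ge6\sqrt\lambda$. By a union bound, the maximum of $N$ variables with the law of $L(\lambda)$ has expectation at most
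\begin{equation}\label{eq:maxL}
 6\sqrt\lambda+\log N+2 .
\end{equation}

Call a cell \emph{marked} if $Z_i(t)>1/G$, and \emph{wide} if $|J_i(t)|>1/(2G)$. By \eqref{eq:descend} a path has at most $2G$ wide cells. By \eqref{eq:Z} and Markov's inequality, any other cell is marked with probability at most
\[
 G|J_i(t)|\le1-e^{-2G|J_i(t)|}.
\]
Let $\Pi'$ be a Poisson process of intensity $2G$ on $(0,n]\times(0,1]$. Suppose we count marked cells in a fixed set of cells that are not wide. By Lemma \ref{lem:decouple}, the expected maximal count does not decrease if ``marked'' is replaced by ``$Q_i(t)$ meets $\Pi'$\,''. Taking all cells that are not wide gives $\E N_G\le2G+\E L(2Gn)$. With \eqref{eq:maxL} this proves the first bound.

Now let $G\le\sqrt n$, so that $2G<n$. Let $g$ be the smallest sum of $2G$ consecutive waiting times, and put $p_t=\Prob(X_t>1/G)$. Starting with $a_1=\Delta_n$, let $b_l$ be the first time with $p_{a_l}+\dots+p_{b_l}\ge1$, and put $a_{l+1}=b_l+g$. Let $K$ be the number of indices $l$ for which $b_l$ exists.

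We claim that $K<2G$. There are $2G$ consecutive rights whose waiting times are at most $g$, and the holder can have the first of them available at time $\Delta_n$. If $K\ge2G$, the $l$-th of these rights can be exercised at the first time in $[a_l,b_l]$ with $X_t>1/G$, and at $b_l$ if there is no such time. This earns at least $2G(1-e^{-1})/G>1$ in expectation, contradicting $V=1$.

By \eqref{eq:lead} and the construction, the sum of $p_t$ over the times outside the intervals $[b_l,b_l+g)$ is at most $K+1\le2G$. A mark at time $t$ requires $X_t>1/G$, so these times contribute at most $2G$ to $\E N_G$.

Apply the replacement above to the cells that are not wide and whose times lie in the $K$ intervals. By the choice of $g$, a path has at most $2G$ exercises in each interval. The resulting chain in $\Pi'$ therefore consists of at most $K$ pieces, each of horizontal extent at most $2G$, whose vertical ranges are disjoint.

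Cover $(0,n]\times(0,1]$ by a grid of at most $n$ boxes of width $2G$ and height $1/G$. A piece of vertical extent $h$ meets at most $2(Gh+2)$ boxes, so the chain meets at most $2G+4K\le10G$ boxes. Each box contains on average at most $4G$ points. By \eqref{eq:maxL},
\[
 \E N_G\le2G+2G+10G\bigl(12\sqrt G+\log n+2\bigr),
\]
which is the second bound.

\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

Divide the rights, and likewise their windows, into $a$ clusters of $a$ consecutive ones. A waiting time is \emph{inner} if it separates two rights of one cluster, and \emph{outer} otherwise. Make a list that starts with the inner waiting times of cluster $1$, from the last to the first. Continue in the same way with the clusters $2,\dots,a$. End with the outer waiting times, again from the last to the first. Give the $p$-th entry the value $2^pw$. Then each entry exceeds the sum of all preceding entries by $2w$.

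Suppose that right $i$ of cluster $j$ is exercised in window $i'\ne i$ of cluster $j'$. We show that each of the following four cases occurs at most $a$ times on a path.
\begin{enumerate}[(i)]
\item $j'>j$. The outer waiting time after cluster $j$ is still to come, and it exceeds the time span of all later clusters. So no right of a later cluster is exercised in a window. Hence this case occurs for rights of one cluster only.
\item $j'<j$. Either $i$ is the last right, or $\delta_i$ exceeds the time span of cluster $j'$. So this is the last exercise in the windows of cluster $j'$, and the case occurs at most once for each $j'$.
\item $j'=j$ and $i'>i$. Here $\delta_i$ exceeds the time from the start of window $i+1$ to the end of cluster $j$. So the case occurs at most once for each $j$.
\item $j'=j$ and $i'<i$. Let $d_j$ be the sum of the inner waiting times of cluster $j$. The delay satisfies $-d_j\le s_i<w-\delta_{i-1}$. If the case occurred again for a right $h$ of a later cluster, we would have $s_h<w-\delta_{h-1}<-d_j\le s_i$. This is impossible because delays are non-decreasing. Hence this case too occurs for rights of one cluster only.
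\end{enumerate}

\end{document}
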